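# Minimax In-Sample TD Updates for Off-Policy Evaluation of Deterministic RL Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) of a deterministic policy with continuous actions requires values of actions that never occur in the data. In-sample methods form temporal difference (TD) targets from logged actions only. Lee et al. (2024) do this with a kernel, and estimate the TD update vector with mean squared error (MSE) of order $n^{-4/(d+4)}$ from $n$ transitions with $d$-dimensional actions. We improve this rate and determine the best possible one. Suppose the target network is $\beta$-smooth in the action and $\alpha$-smooth in a $q$-dimensional state, and that its action derivatives up to order $m\le\beta$ can be read at logged pairs. The minimax MSE is then of order $n^{-\min(1,\rho)}$, where

$$\rho=\frac{2\beta}{2\beta+d-2m}\left(1+\frac{2\alpha(\beta-m)}{\alpha d+\beta q}\right),$$

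with an additional factor $\log n$ in one explicit critical case. The state distribution is arbitrary. In particular, any amount of state smoothness lets an estimator that reads only values beat the kernel smoothing rate $n^{-2\beta/(2\beta+d)}$. Without state smoothness, a closed-form correction of the estimator of Lee et al. attains $1/n$ for $d\le3$, $(\log n)/n$ for $d=4$, and $n^{-4/d}$ for $d\ge5$.

## 1 Introduction

OPE estimates the performance of a target policy from data collected by another policy. A standard method is fitted Q evaluation (FQE), which regresses a Q-function on targets computed by a frozen network (Le et al., 2019). FQE queries that network at the target policy's actions, where it may never have been trained. In-sample TD learning avoids these queries by reweighting logged actions (Schlegel et al., 2019; Zhang et al., 2023).

For a deterministic policy with continuous actions, the required importance ratio does not exist. Lee et al. (2024) replace the policy by a Gaussian kernel of bandwidth $h$. Their main theorem gives bias of order $h^2$ and variance of order $1/(nh^d)$ for the resulting TD update, hence MSE of order $n^{-4/(d+4)}$. With $\beta$ derivatives, a higher-order kernel gives the classical rate $n^{-2\beta/(2\beta+d)}$. An unrestricted query at the target action would give $1/n$. This raises the question of how much of the loss is forced by staying in-sample.

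The classical rate is optimal for noisy regression, but a frozen network is evaluated without noise. The part of the kernel estimator's variance that needs reweighting comes from the variation of the network across states. This variation can be predicted from other logged pairs, including pairs far outside the kernel's window. The network can also be differentiated at logged pairs.

We use these observations to obtain three results.

1. We construct an in-sample estimator with the bias of a higher-order kernel and polynomially smaller variance (Theorem 1). It needs no condition on the state distribution.
2. We prove a matching lower bound for all in-sample estimators, for every smoothness, dimension and derivative order (Theorem 2).
3. We give a closed-form version with exact leading constants in the Gaussian setting of Lee et al. (Proposition 2), and bound its Bellman fixed-point error.

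Like their main theorem, our MSE results concern one update vector, with fixed networks, independent transitions and a known behavior policy. They are not rates for the policy value.

## 2 Related Work

**Kernel methods for deterministic policies.** Kallus and Zhou (2018) introduced kernel-relaxed importance sampling for bandits, and Lee et al. (2022) added a learned metric. The closest work is Lee et al. (2024), which brings both ideas to in-sample TD learning. Kallus and Uehara (2020) obtain MSE $n^{-4/5}$ for the policy value with scalar actions, using doubly robust estimators. We borrow their augmented form. Because their rewards are noisy, the augmentation improves the variance constant and leaves the exponent unchanged. For noisy regression, Chen and Gao (2025) show that $n^{-2\beta/(2\beta+d)}$ is the minimax MSE for an integral over a submanifold of codimension $d$.

**Control variates for noiseless data.** Subtracting a fitted approximation is a classical way to accelerate Monte Carlo integration. Krieg et al. (2021), Leluc et al. (2023) and Blanchet et al. (2023) obtain optimal rates from independent samples. Our local choice of resolution follows Krieg et al. Those works integrate over the sampled domain, whereas our target is an integral over a null set of the sampling distribution. We also dispense with a lower bound on the state density, by using barycentric spanners (Awerbuch and Kleinberg, 2008) and a Remez inequality.

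**Estimation with derivative data.** Hall and Yatchew (2007) showed that noisy derivative data allow nonlocal averages to replace local ones; see also Dai and Chien (2017) and Brogat-Motte et al. (2026). Kohatsu-Higa and Yasuda (2008) use a regularized Poisson kernel for density simulation. Our use of derivatives rests on the same mechanism. When $\alpha=0$, the random state acts as noise and our problem resembles theirs. When $\alpha>0$, nearby observations predict each other, and both bounds need different arguments.

## 3 Background

Consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$, actions in $\mathbb R^d$, a known behavior density $\mu(a|s)$ and a deterministic target policy $\tilde\pi$. The data are $n\ge2$ independent copies of a transition $(s,a,r,s',a')$. Given $(s,a,r,s')$, the action $a'$ has density $\mu(\cdot|s')$.

### 3.1 In-sample TD learning

Fix a current network $Q_\theta$ and a target network $\bar Q$. Write

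$$g=\nabla_\theta Q_\theta(s,a),\qquad u'=a'-\tilde\pi(s'),\qquad f(s,u)=\bar Q(s,\tilde\pi(s)+u).$$

The TD update vector is

$$\Delta_{TD}=\mathbb E\big[(r+\gamma f(s',0)-Q_\theta(s,a))\,g\big].$$

An estimator is **in-sample of order $M$** if its only access to $\bar Q$ is through the action derivatives of orders $0,\dots,M$ at the $2n$ logged state-action pairs. It may use the data, $\mu$, $\tilde\pi$, $Q_\theta$ and auxiliary randomness freely. Order $0$ means values only. The variance of a vector is the trace of its covariance.

### 3.2 Kernel relaxation

Let $K_h$ be the $N(0,h^2I)$ density. Let $A(s)=L(s)L(s)^\top$ be a metric of determinant one, and put $z=L(s')^\top u'$. Lee et al. (2024) weight the semi-gradient $(r+\gamma\bar Q(s',a')-Q_\theta(s,a))g$ by $K_h(z)/\mu(a'|s')$. Their leading terms are

$$\operatorname{Bias}\approx h^2b_A,\qquad \operatorname{Var}\approx \frac{v}{nh^d},\qquad b_A=\frac\gamma2\,\mathbb E\big[\Gamma(s',\tilde\pi(s'))\,g\big].\tag{1}$$

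Here $v$ does not depend on $n$ or $h$, and $\Gamma(s,a)=\operatorname{tr}[A(s)^{-1}\mathbf H_a\bar Q(s,a)]$, with $\mathbf H_a$ the action Hessian. They also resample a mini-batch, which preserves the mean and adds variance. We work with full-batch averages.

## 4 Minimax in-sample TD learning

### 4.1 MSE derivation

Let $U=[-1,1]^d$. Fix $q\ge1$, $B\ge1$, $0<c_\mu\le2^{-d}$, $\beta>0$, $\alpha\ge0$ and an integer $M\ge0$. For $b>0$, the $C^b$ norm is the maximum of the sup norms of derivatives of order at most $j=\lceil b\rceil-1$ and the $(b-j)$-Hölder constants of those of order $j$. Thus $b=1$ means bounded and Lipschitz.

**Assumption 1.** The state space is $[0,1]^q$. The quantities $|r|$, $|Q_\theta|$ and $\|g\|$ are at most $B$. Also $\mu(\tilde\pi(s)+u|s)\ge c_\mu$ for all $s$ and all $u\in U$.

**Assumption 2.** The function $f$ is measurable and has action derivatives up to order $M$ that are continuous in the action. For every $s$, $\|f(s,\cdot)\|_{C^\beta(U)}\le B$. If $\alpha>0$, then $\|f(\cdot,u)\|_{C^\alpha}\le B$ for every $u\in U$.

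For example, $\alpha=1$ is available when $\bar Q$ and $\tilde\pi$ are Lipschitz. Define

$$m=\min(M,\lfloor\beta\rfloor),\qquad D=d+\frac{q\beta}{\alpha},\qquad \tau=\frac{2(\beta-m)}{D},\qquad \rho=\frac{2\beta(1+\tau)}{2\beta+d-2m},$$

with $D=\infty$ and $\tau=0$ when $\alpha=0$. In Theorems 1 and 2, constants $C$ depend only on the fixed parameters. The estimator has two ingredients.

**Weights.** Choose $\kappa\in C_c^\infty(-1,1)$ with $\int\kappa=1$ and $\int x^j\kappa(x)dx=0$ for $1\le j\le\lfloor\beta\rfloor$. For $0<h\le1$, put $J(u)=\prod_l\kappa(u_l)$ and $J_h(u)=h^{-d}J(u/h)$. Write $f_l=\partial^mf/\partial u_l^m$ for $l=1,\dots,d$.

If $m=0$, set $G_0=0$ and $G_l=J_h/d$. If $m\ge1$, the moment conditions give $\lambda\in C_c^\infty(-1,1)$ with $(-1)^{m-1}\lambda^{(m-1)}(x)=x\kappa(x)$. In that case set

$$G_0=J,\qquad G_l(u)=-\int_h^1t^{m-1-d}\,\lambda(u_l/t)\prod_{j\ne l}\kappa(u_j/t)\,dt.$$

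**Pilot.** If $\tau=0$, set $\hat f_l=0$. Otherwise use the first $n_1=\lfloor n/2\rfloor$ pairs $(s_i',u_i')$ as training points. Let $\mathcal V$ be the space of polynomials in $(s,u)$ of degree at most $j_0=\lceil\max(\alpha,\beta)\rceil$ in each variable.

For $0\le k\le k_*=\lfloor D^{-1}\log_2n\rfloor$, partition $[0,1]^q\times U$ into level-$k$ cells. Each cell is a state cube of side $1/\lceil2^{k\beta/\alpha}\rceil$ times an action cube of side $2^{-k}$. For $w=(s,u)$, define

$$\Lambda_k(w)=\sup\{|p(w)|:\ p\in\mathcal V,\ |p|\le1\text{ at the training points in the level-}k\text{ cell of }w\}.$$

Take the largest $k$ with $\Lambda_k(w)\le\Lambda_*:=(8d)^{dj_0}\dim\mathcal V$. In that cell, fit a polynomial in $\mathcal V$ to the observed values of $f_l$ by minimizing the largest absolute residual, breaking ties by the Euclidean norm of the coefficients. Let $\hat f_l(w)$ be its value at $w$, clipped to $[-B,B]$. If no level qualifies, set $\hat f_l(w)=0$.

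**Estimator.** For each remaining transition, form

$$Y=\frac{G_0(u')f(s',u')+\sum_{l=1}^dG_l(u')(f_l-\hat f_l)(s',u')}{\mu(a'|s')}+\sum_{l=1}^d\int_U G_l(u)\hat f_l(s',u)\,du,\tag{2}$$

where the fraction is zero if $u'\notin U$. Then set

$$\widehat\Delta_h=\frac1{n-n_1}\sum_{i>n_1}\big(r_i+\gamma Y_i-Q_\theta(s_i,a_i)\big)g_i.$$

The integral in (2) involves only the pilot, so $\widehat\Delta_h$ is in-sample of order $m$.

**Theorem 1.** *Under Assumptions 1–2, for every $\sigma\in[0,\tau]$ with $\sigma<1$ and every $0<h\le1$,*

$$\|\operatorname{Bias}[\widehat\Delta_h]\|\le Ch^\beta,\qquad \operatorname{Var}[\widehat\Delta_h]\le \frac{C}{n}+C_\sigma\frac{\Omega(h)}{n^{1+\sigma}},$$

*where*

$$\Omega(h)=\begin{cases}1,&d<2m,\\ 1+\log(1/h),&d=2m,\\ h^{2m-d},&d>2m.\end{cases}$$

Compared with (1), the pilot contributes the factor $n^{-\sigma}$, and each derivative removes two dimensions from $h^{-d}$. An inaccurate pilot causes no bias. The main step of the proof bounds the pilot's error at each fixed action offset under an arbitrary state distribution (Appendix A.1).

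**Corollary 1.** *Under the same conditions, $\operatorname{MSE}[\widehat\Delta_h]\le C_\sigma\big(h^{2\beta}+n^{-1}+n^{-1-\sigma}\Omega(h)\big)$.*

### 4.2 Optimal bandwidth and minimax rate

Define

$$\mathcal R_n=\begin{cases}n^{-1}\log n,& d=2m\text{ and }\tau=0,\\ n^{-\min(1,\rho)},&\text{otherwise.}\end{cases}$$

**Proposition 1.** *The bandwidth $h^*=n^{-\min(1,\rho)/(2\beta)}$ gives $\operatorname{MSE}[\widehat\Delta_{h^*}]\le C\mathcal R_n$.*

This follows by balancing the terms of Corollary 1 (Appendix A.2). The rate is polynomially faster than $n^{-2\beta/(2\beta+d)}$ whenever $\alpha>0$ or $m\ge1$. It cannot be improved.

**Theorem 2.** *There is $c_0>0$ such that, for all sufficiently large $n$,*

$$c_0\mathcal R_n\le\inf_{\widehat\Delta}\ \sup\ \mathbb E\|\widehat\Delta-\Delta_{TD}\|^2\le C\mathcal R_n.$$

*The infimum is over all in-sample estimators of order $M$. The supremum is over all MDPs, policies and networks satisfying Assumptions 1–2.*

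For $\beta=2$, the rate of Lee et al. is therefore optimal exactly when $\alpha=0$ and $M=0$. Derivatives of order above $\lfloor\beta\rfloor$ give no further gain.

Since the network is observed exactly, the lower bound must hide a signal inside a smooth function. We add a random function with components at many scales. At each logged pair, the signal is absorbed at a scale where that pair has no neighbor (Appendix A.3).

### 4.3 Closed form with a Gaussian kernel and a metric

For $m=\beta=2$ no pilot is needed, and the improvement can be written as one extra term in the estimator of Section 3.2. In this subsection and the next, the state space is arbitrary and the following assumption replaces Assumptions 1–2.

**Assumption 3.** The function $\bar Q(s,\cdot)$ is twice continuously differentiable on $\mathbb R^d$. The quantities $r$, $Q_\theta$, $g$, $\bar Q$, $\mathbf H_a\bar Q$, $A$ and $A^{-1}$ are uniformly bounded. The density $\mu(\cdot|s)$ is continuous at $\tilde\pi(s)$. For some fixed $h_0>0$, the ratio $K_{h_0}(z)/\mu(a'|s')$ is uniformly bounded.

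For $0\le h<h_0$, put $G(z)=\int_h^{h_0}tK_t(z)\,dt$. Let $\widetilde\Delta_h$ be the average over all transitions of

$$\frac{K_{h_0}(z)\big(r+\gamma\bar Q(s',a')-Q_\theta(s,a)\big)-\gamma\,G(z)\,\Gamma(s',a')}{\mu(a'|s')}\;g.\tag{3}$$

Lee et al. already compute Hessians at target actions to tune their kernel. Equation (3) evaluates them at logged actions.

**Proposition 2.** *Under Assumption 3, $\operatorname{Bias}[\widetilde\Delta_0]=0$ and $\operatorname{Bias}[\widetilde\Delta_h]=h^2b_A+o(h^2)$ as $h\to0$. For $d\le3$, the variance is $O(1/n)$ uniformly in $h\in[0,h_0)$. For $d\ge4$, as $h\to0$,*

$$\operatorname{Var}[\widetilde\Delta_h]=\frac{\tilde v+o(1)}{n}\times\begin{cases}\dfrac{\log(1/h)}{8\pi^2},&d=4,\\[2mm] \dfrac{4(4\pi)^{-d/2}}{(d-2)(d-4)}\,h^{4-d},&d\ge5,\end{cases}$$

*where $\tilde v=\gamma^2\,\mathbb E\big[\|g\|^2\,\Gamma(s',\tilde\pi(s'))^2/\mu(\tilde\pi(s')|s')\big]$.*

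The bias constant is the one in (1), so a metric that reduces it remains useful. Taking $h=0$ for $d\le3$ and $h=n^{-1/d}$ for $d\ge4$ gives the three rates stated in the abstract. The proof integrates the heat equation between the two bandwidths (Appendix A.4).

### 4.4 Error bound analysis

Let $T_h$ be the Bellman operator of the policy $N(\tilde\pi(s),h^2A(s)^{-1})$, and let $Q_h$ be its bounded fixed point. By (7) below, the expectation of (3) is the TD update toward $T_h\bar Q$.

**Corollary 2.** *Suppose Assumption 3 holds with the true action-value function $Q^\pi$ in place of $\bar Q$. Then*

$$\|Q^\pi-Q_h\|_\infty\le\frac{\gamma h^2}{2(1-\gamma)}\sup_{s,a}\big|\operatorname{tr}[A(s)^{-1}\mathbf H_aQ^\pi(s,a)]\big|.$$

This is a contraction bound of the kind in Theorem 2 of Lee et al., and the gain comes from the smaller usable bandwidth. The gap is zero for $d\le3$ and $O(n^{-2/d})$ for $d\ge4$, compared with $O(n^{-2/(d+4)})$ at their bandwidth.

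## 5 Comparison of rates

The table lists the exponent $e$ in the MSE $n^{-e}$ for $\beta=2$. Each formula is capped at $1$, and the last row has a logarithmic factor at $d=4$. The entries are computed from Theorem 2; we report no experiments.

| Information used | Exponent | $(q,d)=(3,2)$ | $(11,3)$ | $(17,6)$ |
|---|---|---|---|---|
| Values, $\alpha=0$ (rate of Lee et al.) | $\frac4{d+4}$ | 0.667 | 0.571 | 0.400 |
| Values, $\alpha=1$ | $\frac4{d+4}\big(1+\frac4{d+2q}\big)$ | 1 | 0.663 | 0.440 |
| Gradients, $\alpha=1$ | $\frac4{d+2}\big(1+\frac2{d+2q}\big)$ | 1 | 0.864 | 0.525 |
| Hessians, any $\alpha$ | $\frac4d$ | 1 | 1 | 0.667 |

## 6 Conclusion

We determined, up to constants, the statistical cost of estimating a TD update for a deterministic policy from in-sample queries. Kernel smoothing is polynomially suboptimal as soon as the network has some state smoothness or usable action derivatives. Our general estimator is tuned to known $\alpha$ and $\beta$, and its constants grow quickly with dimension. Adaptation, unknown behavior policies and reuse of the data across iterations are not covered.

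## Appendix A. Derivations and proofs

### A.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *For every $s$,*

$$\int G_0f(s,\cdot)+\sum_{l=1}^d\int G_lf_l(s,\cdot)=\int J_hf(s,\cdot).$$

*Moreover, $\|G_l\|_1\le C$ and $\|G_l\|_2^2\le C\Omega(h)$ for $1\le l\le d$.*

*Proof.* The case $m=0$ is immediate. For $m\ge1$, put $\Phi(t)=\int J(x)f(s,tx)\,dx$. Differentiate, then integrate by parts $m-1$ times in $x_l$:

$$\Phi'(t)=\sum_l\int x_lJ(x)(\partial_lf)(s,tx)\,dx=t^{m-1}\sum_l\int\lambda(x_l)\prod_{j\ne l}\kappa(x_j)\,f_l(s,tx)\,dx.$$

The identity follows from $\Phi(h)=\Phi(1)-\int_h^1\Phi'$ and the substitution $u=tx$.

The integrand defining $G_l$ is bounded by $Ct^{m-1-d}\mathbf 1\{|u|_\infty\le t\}$. Hence $\|G_l\|_1\le C\int_0^1t^{m-1}dt\le C$, and

$$\|G_l\|_2^2\le C\int_h^1\!\!\int_h^1\frac{(tt')^{m-1}}{\max(t,t')^{d}}\,dt\,dt'\le C\int_h^1t^{2m-1-d}dt\le C\Omega(h).\qquad\square$$

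**Lemma 2.** *Let $s'$ be a next state independent of the training points. For $\sigma$ as in Theorem 1,*

$$\sup_{u\in U}\mathbb E\big[(\hat f_l-f_l)^2(s',u)\big]\le C_\sigma n^{-\sigma}.$$

*Proof.* If $\tau=0$, this follows from $|f_l|\le B$. Assume $\tau>0$.

*Step 1: approximation.* Fix a level-$k$ cell $I\times I'$ and write $\ell=2^{-k}$. Let $\Pi_I$ and $\Pi_{I'}$ be tensor Lagrange interpolation of degree $j_0$ on equispaced grids in the two closed cubes. Their sup-norm operator norms are bounded by a constant, and they reproduce the relevant Taylor polynomials. So $p=\Pi_{I'}\Pi_If\in\mathcal V$ satisfies, on the cell,

$$|f-p|\le|f-\Pi_{I'}f|+|\Pi_{I'}(f-\Pi_If)|\le C\ell^\beta.$$

For fixed $s$, let $t_s$ be the Taylor polynomial of $f(s,\cdot)$ of degree $\lceil\beta\rceil-1$ at the center of $I'$. Then $|p(s,\cdot)-t_s|\le C\ell^\beta$ on $I'$. Markov's polynomial inequality gives $|\partial_l^m(p(s,\cdot)-t_s)|\le C\ell^{\beta-m}$. Assumption 2 gives the same bound for $\partial_l^m(f(s,\cdot)-t_s)$. Therefore

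$$|f_l-\partial_l^mp|\le e_k:=C2^{-k(\beta-m)}\quad\text{on the cell}.$$

The fitted polynomial has residuals at most $e_k$, so it differs from $\partial_l^mp$ by at most $2e_k$ at the training points of the cell. Clipping cannot increase the error. Thus, if level $k$ is selected at $w$,

$$|\hat f_l(w)-f_l(w)|\le(1+2\Lambda_*)e_k.\tag{4}$$

*Step 2: stability at a random point.* Fix a level $k$ and an action cube $I'$. Add an independent pair $(s',u')$ to the $n_1$ training points.

In each cell, consider the evaluation functionals on $\mathcal V$ at the points in that cell. Choose among them a basis of their span with maximal absolute determinant. By Cramer's rule, every other functional is a combination of the chosen ones with coefficients in $[-1,1]$. Hence at most $\dim\mathcal V$ points per cell have $\Lambda_k>\dim\mathcal V$, when $\Lambda_k$ is computed from the other $n_1$ points.

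There are at most $C2^{kq\beta/\alpha}$ cells over $I'$. Exchangeability gives

$$\mathbb P\big(u'\in I',\ \Lambda_k(s',u')>\dim\mathcal V\big)\le C2^{kq\beta/\alpha}/n.$$

*Step 3: stability at every offset.* The conditional density of $u'$ is at least $c_\mu$ on $I'$. So the set $\{u\in I':\Lambda_k(s',u)>\dim\mathcal V\}$ has expected volume at most $C2^{kq\beta/\alpha}/n$. Since $|I'|=2^{-kd}$, this set fills at most half of $I'$, except with probability $C2^{kD}/n$.

We use the inequality of Brudnyi and Ganzburg (1973). For a convex body $V\subset\mathbb R^d$, a measurable $E\subset V$ of positive volume, and a polynomial $p$ of total degree at most $j$, it states that

$$\sup_V|p|\le(4d\,|V|/|E|)^j\sup_E|p|.$$

Apply it to $p(s',\cdot)$ for each $p$ in the definition of $\Lambda_k$, with $j=dj_0$ and $E=\{u\in I':\Lambda_k(s',u)\le\dim\mathcal V\}$. This yields

$$\mathbb P\Big(\sup_{u\in I'}\Lambda_k(s',u)>\Lambda_*\Big)\le C2^{kD}/n.\tag{5}$$

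*Step 4: summation.* Fix $u$. If level $k-1<k_*$ is selected at $(s',u)$, then level $k$ failed. If none is selected, level $0$ failed and the error is at most $B$. Since $e_k^2=C2^{-kD\tau}\le C2^{-kD\sigma}$, (4) and (5) give

$$\mathbb E(\hat f_l-f_l)^2(s',u)\le Cn^{-\sigma}+\frac Cn\sum_{k=0}^{k_*}2^{kD(1-\sigma)}\le C_\sigma n^{-\sigma}.\qquad\square$$

*Proof of Theorem 1.* Condition on the training half and on $(s,a,r,s')$. Integrating (2) over $a'$ cancels the pilot. By Lemma 1, the conditional mean of $Y$ is $\int J_hf(s',\cdot)$. By Taylor's theorem and the moment conditions on $\kappa$, this differs from $f(s',0)$ by at most $Ch^\beta$. The bias bound follows.

Given the training half, the summands of $\widehat\Delta_h$ are independent, and their mean does not depend on that half. Thus the variance is at most $C(1+\mathbb EY^2)/n$. The $G_0$ term and the integral term in (2) are bounded. By Lemmas 1 and 2,

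$$\mathbb EY^2\le C+\frac C{c_\mu}\sum_l\int G_l(u)^2\,\mathbb E(\hat f_l-f_l)^2(s',u)\,du\le C+C_\sigma n^{-\sigma}\Omega(h).$$

This proves the theorem. Adding the squared bias and the variance gives Corollary 1. $\square$

### A.2 Proof of Proposition 1

If $d\le2m$, then $\rho\ge1$ and $(h^*)^{2\beta}=1/n$. Corollary 1 with $\sigma=\min(\tau,1/2)$ gives the claim.

If $d>2m$, put $\sigma_0=(d-2m)/(2\beta)$, so that $\rho=(1+\tau)/(1+\sigma_0)$. Take $\sigma=\min(\tau,\sigma_0)$. This is less than $1$, because $\sigma_0\ge1$ forces $D>d\ge2\beta$ and hence $\tau<1$. Both $(h^*)^{2\beta}$ and $n^{-1-\sigma}\Omega(h^*)$ then equal $n^{-(1+\sigma)/(1+\sigma_0)}=\mathcal R_n$. $\square$

### A.3 Proof of Theorem 2

The upper bound is Proposition 1. For the lower bound we test between two priors, as in Tsybakov (2009, Chapter 2).

Take action space $U$, $\tilde\pi=0$ and uniform $\mu$. Let initial and next states be uniform, independently of the past. Take $Q_\theta\equiv\theta$ at $\theta=0$, so $g=1$. The logged pairs, relabeled $w_i=(s_i,u_i)$ for $i\le2n$, are independent and uniform.

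With $f=0$ and Bernoulli rewards of mean $1/2$ or $1/2+1/(4\sqrt n)$, the usual two-point bound gives risk at least a constant times $1/n$. Two cases remain:

- **Case I:** $\rho<1$, which implies $d>2m$.
- **Case II:** $d=2m$ and $\tau=0$.

From now on $r=0$, so $\Delta_{TD}=\gamma\Psi$ with $\Psi=\int f(s,0)\,ds$. In each dimension, let $\chi$ be a smooth function with values in $[0,1]$, supported in $\{|x|_\infty<1\}$ and equal to $1$ on a neighborhood of $\{|x|_\infty\le1/2\}$.

**Step 1: scales.** If $\alpha>0$, set $\ell_k=2^{-k}n^{-1/D}$, $\delta_k=\ell_k^{\beta/\alpha}$ and $D_*=D$. If $\alpha=0$, set $\ell_k=2^{-k}$, $\delta_k=(n^{-1}2^{-2\beta k})^{1/q}$ and $D_*=d+2\beta$. In both situations,

$$n\delta_k^q\ell_k^d=2^{-D_*k},\qquad \ell_0^{2(\beta-m)}=n^{-\tau},\qquad\delta_0\to0.\tag{6}$$

**Step 2: the signal.** For a small constant $c>0$, we construct a smooth function $\phi(u)$ with the following properties, where $C$ does not depend on $c$:

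- (a) $\|\phi\|_{C^\beta}\le Cc$.
- (b) $n\sum_{|\nu|\le m}\ell_0^{2(|\nu|-\beta)}\|\partial^\nu\phi\|_2^2\le Cc^2$.
- (c) $\phi(0)>0$, $\phi(0)^2\asymp c^2\mathcal R_n$, and $\ell_0^{2\beta}\delta_0^q=o(\phi(0)^2)$.

We also check that $D_*>2\beta$, which is clear when $\alpha=0$.

*Case I.* Let $\eta=n^{-\rho/(2\beta)}$ and $\phi(u)=c\eta^\beta\chi(u/\eta)$. Property (a) follows by scaling. By (6),

$$(\eta/\ell_0)^{2(\beta-m)+d}=\frac1{n\ell_0^d}=\delta_0^q\to0.$$

In particular $\eta\le\ell_0$, so the sum in (b) is at most $Cc^2n\eta^d(\eta/\ell_0)^{2(\beta-m)}=Cc^2$. Also $\ell_0^{2\beta}\delta_0^q/\eta^{2\beta}=(\eta/\ell_0)^{d-2m}\to0$, which gives (c). When $\alpha>0$, we have $n^{-1}<\eta^{2\beta}\le\ell_0^{2\beta}=n^{-2\beta/D}$, so $D>2\beta$.

*Case II.* If $\alpha>0$, then $\tau=0$ means $m=\beta$, so $D>d=2\beta$. Thus $N=\lfloor\log_2(\ell_0n^{1/(2\beta)})\rfloor\asymp\log n$ for every $\alpha\ge0$. Let

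$$\phi(u)=\frac c{\sqrt{nN}}\sum_{j=1}^N\chi(2^ju/\ell_0).$$

Its $C^\beta$ norm is at most $Cc(nN)^{-1/2}(2^N/\ell_0)^\beta\le Cc$.

For $|\nu|=m\ge1$, the derivatives of the summands have disjoint supports. Since $d=2m$, their $L^2$ norms do not depend on the scale. Hence $\|\partial^\nu\phi\|_2^2\le Cc^2/n$. For $|\nu|<m$, a geometric sum gives $\|\partial^\nu\phi\|_2\le Cc(nN)^{-1/2}\ell_0^{m-|\nu|}$. Together with $\ell_0^{2(\beta-m)}=1$, these prove (b). Finally, $\phi(0)^2=c^2N/n$ and $\ell_0^{2\beta}\delta_0^q=1/n$, which proves (c).

**Step 3: the random mask.** Let $k_1$ be a large integer, chosen below. For $0\le k\le k_1$, grid points $y=(y_s,y_u)\in\delta_k\mathbb Z^q\times\ell_k\mathbb Z^d$ and $|\nu|\le M$, define

$$\psi_{k,y,\nu}(s,u)=\frac{\ell_k^\beta}{(1+k)^2}\,\chi\Big(\frac{s-y_s}{\delta_k}\Big)\chi\Big(\frac{u-y_u}{\ell_k}\Big)\Big(\frac{u-y_u}{\ell_k}\Big)^\nu.$$

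Keep the finitely many functions whose support meets the domain, and put $F_\xi=c_1\sum\xi_{k,y,\nu}\psi_{k,y,\nu}$.

Suppose all coefficients lie in $[-1,1]$. Supports within one level have bounded overlap. So the level-$k$ sum has action derivatives of order $j\le\lceil\beta\rceil$ bounded by $Cc_1(1+k)^{-2}\ell_k^{\beta-j}$. When $\alpha>0$, its state derivatives of order $j\le\lceil\alpha\rceil$ are bounded by $Cc_1(1+k)^{-2}\delta_k^{\alpha-j}$. Both Hölder norms of this level are therefore at most $Cc_1(1+k)^{-2}$.

Summing over $k$, we can fix $c_1>0$, independently of $n$ and $k_1$, so that the norms of $F_\xi$ are at most $B/2$. By (a), both $F_\xi$ and $F_\xi+\phi$ satisfy Assumption 2 when $c$ is small.

Draw the coefficients independently with density $\omega(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $\mathbb P_j$ describe the experiment with $f=F_\xi+j\phi$, for $j=0,1$.

The function $\sqrt\omega$ belongs to $H^1(\mathbb R)$, and its derivative has $L^2$ norm $\pi/2$. Thus $\|\sqrt\omega(\cdot-t)-\sqrt\omega\|_2\le\pi|t|/2$. Squared Hellinger distance is subadditive over products, so for every fixed vector $v$,

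$$\operatorname{TV}(\xi,\xi+v)\le\tfrac\pi2\|v\|_2.$$

**Step 4: absorbing the signal.** Let $k(i)$ be the least $k\ge0$ such that no other logged pair lies in the box

$$|s-s_i|_\infty\le2\delta_k,\qquad|u-u_i|_\infty\le2\ell_k.$$

A union bound and (6) give $\mathbb P(k(i)>k\mid w_i)\le C2^{-D_*k}$. Since $D_*>2\beta$,

$$\mathbb E\big[(1+k(i))^4\,2^{2\beta k(i)}\mid w_i\big]\le C.$$

Let $\mathcal E$ be the event that $k(i)<k_1$ for all $i$. For fixed $n$, its probability tends to $1$ as $k_1\to\infty$.

Fix logged pairs in $\mathcal E$. For $k(i)\le k\le k_1$, take a coordinatewise nearest level-$k$ grid point $y$ to $w_i$. The cutoff at $y$ equals $1$ near $w_i$ and vanishes near every other logged pair. We can therefore add $x(u-u_i)^\nu$ to $F_\xi$ near $w_i$, without changing it near the other pairs, by shifting only the coefficients indexed by $(k,y)$. Expanding the monomial about $y_u$ shows that this shift has norm at most $C|x|(1+k)^2\ell_k^{|\nu|-\beta}$.

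In this way, add near each $w_i$ the Taylor polynomial of $\phi$ at $u_i$ of degree $M$. Use level $k(i)$ for terms with $|\nu|\le m$, and level $k_1$ for any remaining terms. Different pairs use different coefficients. The total shift $v$ depends only on the logged pairs. By construction, $F_{\xi+v}$ and $F_\xi+\phi$ have the same action derivatives up to order $M$ at every logged pair. Moreover,

$$\begin{aligned}\|v\|_2^2\le{}& C\sum_i(1+k(i))^42^{2\beta k(i)}\sum_{|\nu|\le m}\ell_0^{2(|\nu|-\beta)}|\partial^\nu\phi(u_i)|^2\\&+Cn(1+k_1)^4\sum_{m<|\nu|\le M}\ell_{k_1}^{2(|\nu|-\beta)}\|\partial^\nu\phi\|_\infty^2.\end{aligned}$$

The first term has expectation at most $Cc^2$, by the conditional moment bound and (b). Every index in the second term has $|\nu|>\beta$, so that term tends to zero as $k_1\to\infty$ with $n$ fixed.

Given logged pairs in $\mathcal E$, the observations under $\mathbb P_0$ and $\mathbb P_1$ are the same function of $\xi$ and of $\xi+v$, respectively. The total variation between the two observation laws is therefore at most

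$$\mathbb P(\mathcal E^c)+\tfrac\pi2\big(\mathbb E[\|v\|_2^2\mathbf 1_{\mathcal E}]\big)^{1/2}.$$

Choose $c$ small, independently of $n$, and then $k_1=k_1(n)$ large. This makes the bound at most $1/2$.

**Step 5: separation.** At level $k$, at most $C\delta_k^{-q}$ basis functions are nonzero somewhere on $\{u=0\}$. Each has integral over that set at most $C\ell_k^\beta\delta_k^q$ in absolute value. Hence $\int F_\xi(s,0)\,ds$ has mean zero and variance at most

$$C\sum_k\ell_k^{2\beta}\delta_k^q\le C\ell_0^{2\beta}\delta_0^q=o(\phi(0)^2),$$

uniformly in $k_1$. By Chebyshev's inequality, $|\Psi-j\phi(0)|\le\phi(0)/4$ with probability $1-o(1)$ under $\mathbb P_j$.

For any estimator $\hat\Psi$, Step 4 gives

$$\mathbb P_0\big(\hat\Psi\ge\phi(0)/2\big)+\mathbb P_1\big(\hat\Psi<\phi(0)/2\big)\ge1/2.$$

Under one of the two priors, $|\hat\Psi-\Psi|\ge\phi(0)/4$ therefore holds with probability at least $1/4-o(1)$. The worst-case risk dominates the risk under either prior, and (c) completes the proof. $\square$

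### A.4 Proof of Proposition 2 and Corollary 2

**Derivation of the bias.** Fix $s'$ and put $\varphi(z)=\bar Q(s',\tilde\pi(s')+L(s')^{-\top}z)$. The change of variables has unit Jacobian, and the Laplacian $\nabla^2\varphi$ equals $\Gamma$ at the corresponding action. Since $\varphi$ and its Hessian are bounded, so is its gradient. Gaussian integration by parts gives $\frac d{dt}\int K_t\varphi=t\int K_t\nabla^2\varphi$. Consequently,

$$\int K_{h_0}\varphi-\int G\,\nabla^2\varphi=\int K_h\varphi=\varphi(0)+\int_0^ht\Big(\int K_t\nabla^2\varphi\Big)dt,\tag{7}$$

where $K_0$ is the point mass at zero. The bias is thus $\gamma\,\mathbb E\big[g\int_0^ht(\int K_t\nabla^2\varphi)\,dt\big]$. It vanishes at $h=0$, and equals $h^2b_A+o(h^2)$ by bounded convergence.

**Derivation of the variance.** The $K_{h_0}$ part of (3) is bounded. The other part has second moment

$$S_h=\gamma^2\,\mathbb E\Big[\|g\|^2\int G^2\,\frac{\Gamma^2}{\mu}\,dz\Big].$$

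From $\int K_tK_{t'}=(2\pi(t^2+t'^2))^{-d/2}$ we obtain

$$\|G\|_2^2=\frac{(2\pi)^{-d/2}}4\int_{h^2}^{h_0^2}\!\!\int_{h^2}^{h_0^2}(x+y)^{-d/2}\,dx\,dy.$$

For $d\le3$ this is finite at $h=0$. As $h\to0$, it is asymptotic to $\log(1/h)/(8\pi^2)$ for $d=4$, and to $4(4\pi)^{-d/2}h^{4-d}/((d-2)(d-4))$ for $d\ge5$.

Fix $\epsilon\in(0,1]$. On $\{|z|\ge\epsilon\}$, the ratio $K_t/K_{h_0}$ is bounded uniformly in $0<t\le h_0$. So $G\le C_\epsilon K_{h_0}$ there, and the integrals of $G^2$ and $G^2/\mu$ over this region are bounded uniformly in $h$ and $s'$. On $\{|z|\le1\}$, Assumption 3 bounds $1/\mu$. Hence $\int G^2\Gamma^2/\mu\le C(1+\|G\|_2^2)$, which settles $d\le3$.

For $d\ge4$, $\|G\|_2\to\infty$, so $G^2/\|G\|_2^2$ concentrates at zero. Continuity of $\Gamma^2/\mu$ at $z=0$, the tail bound above and bounded convergence give $S_h=(\tilde v+o(1))\|G\|_2^2$. The bounded part, the cross term and the squared mean contribute $O(1+\|G\|_2)$. Dividing by $n$ proves Proposition 2.

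**Fixed point.** The operator $T_h$ is a $\gamma$-contraction in sup norm, and $T_0Q^\pi=Q^\pi$. Therefore

$$\|Q^\pi-Q_h\|_\infty\le\frac{\|T_0Q^\pi-T_hQ^\pi\|_\infty}{1-\gamma}.$$

Applying the second equality of (7) to $Q^\pi$ bounds the numerator by $\frac{\gamma h^2}2\sup|\operatorname{tr}[A^{-1}\mathbf H_aQ^\pi]|$. This proves Corollary 2. $\square$
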